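\documentclass[a4paper,11pt,DIV=11,abstract=on,parskip=half]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\WR}{\mathcal W_{\wedge R}}
\newcommand{\PX}{\mathcal P(X)}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{A Doubly Logarithmic Number of Inputs Suffices for Wasserstein Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein-$1$ barycenters, or Wasserstein medians, are robust averages of probability measures.
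It is known that one randomly drawn input measure is a $2$-approximation, and that pairs of inputs determine the optimal cost up to a factor of $2$.
In this paper, we ask how many random inputs are needed to replace $2$ by $1+\varepsilon$.
For clouds of $n$ points or images of side length $n$ in any fixed dimension, we show that $O(\varepsilon^{-2}\log\log n)$ inputs suffice for both tasks as $n\to\infty$.
The error is purely relative, the bound does not depend on the total number of inputs, and no regularity is assumed.
The result holds over every compact doubling metric space, and we prove that it is sharp in this generality.
In fact, with $o(\log\log n)$ inputs, no method improves on the factor $2$ of a single input.
As a by-product, every finite metric space embeds almost isometrically into the Wasserstein-$1$ space over a metric space whose doubling constant is bounded by an absolute constant.
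\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{AC11} are a standard way of averaging images, point clouds and other data modeled by probability measures.
For the Wasserstein-$1$ distance, they are called Wasserstein medians, and they share the robustness of the usual median against outliers \cite{CCE24}.
Their exact computation is NP-hard when the dimension is part of the input \cite{AB22}.
Approximation schemes are available \cite{ARSY25,WX25}, but they process all $N$ input measures.
This includes the scheme in \cite{WX25}, which samples a few inputs to generate a support and then optimizes the weights against all of them.

At the other extreme, von Lindheim \cite[Props.~4.2, 4.3]{vL22} analyzes what can be learned from one or two inputs at a time.
An input drawn according to the barycentric weights is a $2$-approximation in expectation.
The weighted sum of the pairwise distances is a lower bound on the optimal cost, and it loses a factor of at most $2$.
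This bound is used in \cite{vL22} to certify the quality of computed solutions.
We study the two questions that these observations raise:
\begin{itemize}
\item How many random inputs are needed to produce a $(1+\varepsilon)$-approximate median of all inputs?
\item How large must $k$ be for subproblems with $k$ inputs to certify the optimal cost up to a factor of $1+\varepsilon$?
\end{itemize}

For Dirac measures in a Euclidean or doubling space, a bounded number of inputs suffices \cite{ABS10}.
For measures with $n$ atoms, the coreset constructions in \cite{ISZ21,BCJ22} use a number of inputs that is polynomial in $n$.
For instance, \cite[Thm.~5.10]{BCJ22} uses $\tilde O(\varepsilon^{-2}dn)$ inputs in $\RR^d$, for centers that are themselves clouds of $n$ points.
Stochastic approximation is studied in \cite{D20}.
With entropic mirror descent \cite{NJLS09}, the dependence on the number of candidate support points becomes logarithmic, but the error is then measured against the diameter of the domain.
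This is not informative when the inputs are close to each other.

The purpose of this paper is to show that a doubly logarithmic number of inputs answers both questions.
Let $L_k$ be the expected optimal cost of the median problem for $k$ random inputs, so that $L_2$ is the pairwise bound of \cite{vL22}.
We consider clouds of $n$ points or images of side length $n$ in $\RR^d$.
By Theorem~\ref{thm:upper}, for
\[
k\ge C_0(d,\varepsilon)+C\varepsilon^{-2}\log\log n
\]
there is a rule that sees only $k-1$ random inputs and returns a measure $\tilde\nu$ with
\[
L_k\le\Psi(\hat\nu)\le\E[\Psi(\tilde\nu)]\le(1+\varepsilon)L_k .
\]
Here $\Psi$ is the objective for all $N$ inputs, $\hat\nu$ is its free-support minimizer, and $C$ is an absolute constant.
The proof only uses that the ground space is doubling.

The factor $\log\log n$ might look like an artifact of a union bound, but on doubling spaces it cannot be removed.
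Theorem~\ref{thm:lower} shows that $\varepsilon^{-2}\log\log n$ is the correct order.
It also shows that with $o(\log\log n)$ inputs, neither the approximation nor the certificate of \cite{vL22} can be improved.
For this, we simulate the median problem on an arbitrary finite metric space inside a doubling one.
The construction is related to Bourgain's question whether the Wasserstein-$1$ space over the plane contains all finite metric spaces with bounded distortion, see \cite{B86} and \cite[Sect.~1.5]{ANN18}.
We find that this universality does occur over doubling spaces.
Our lower bound does not cover $\RR^d$ itself.

Section~\ref{sec:problem} fixes the notation.
Sampling rules and the idea of the proof are introduced in Section~\ref{sec:rules}.
Section~\ref{sec:analysis} contains the upper bound and the proof of its sharpness, and Section~\ref{sec:conclusion} lists what remains open.

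\section{Wasserstein Median Problem}\label{sec:problem}

Let $(X,\varrho)$ be a compact metric space with closed balls $B(x,r)$, and let $\PX$ be the set of probability measures on it.
We call $X$ \emph{$\kappa$-doubling} if every ball can be covered by $\kappa$ balls of half the radius.
In that case, the size of an $s$-separated subset of a ball of radius $r$ is bounded in terms of $\kappa$ and $r/s$.
Compact subsets of $\RR^d$ with any norm are $2^{O(d)}$-doubling.
We write $c_\kappa$ for constants that depend only on $\kappa$ and may change from line to line, $\langle f,\mu\rangle\coloneqq\int f\,\mathrm d\mu$, and $[k]\coloneqq\{1,\dots,k\}$.

By the Kantorovich--Rubinstein theorem, the Wasserstein-$1$ distance is
\[
\W(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\langle\varrho,\pi\rangle=\max_{\Lip(f)\le1}\langle f,\mu-\nu\rangle,
\]
where $\Pi(\mu,\nu)$ is the set of transport plans.
For inputs $\mu^1,\dots,\mu^N\in\PX$ and a probability vector $\lambda$, a \emph{Wasserstein median} $\hat\nu$ is a solution of
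\[
\min_{\nu\in\PX}\Psi(\nu),\qquad\Psi(\nu)\coloneqq\sum_{i=1}^N\lambda_i\W(\nu,\mu^i).
\]
The inputs will belong to one of the following classes $\mathcal M$, where $n\ge3$.
\begin{itemize}
\item \emph{Point clouds:} all measures $\frac1n\sum_{l=1}^n\delta(x_l)$ with $x_l\in X$ not necessarily distinct.
\item \emph{Images:} all probability measures on a fixed subset of $X$ whose points have mutual distances at least $\diam(X)/n$.
\end{itemize}
In the first class the positions are arbitrary, and in the second class the masses are arbitrary.
The support of the median is not restricted in either case.

We also need the Wasserstein distance $\WR\le\W$ of the truncated metric $\min\{\varrho,R\}$.
The $1$-Lipschitz functions for this metric form the set
\[
\mathcal L_R\coloneqq\{f\colon X\to\RR:\ \Lip(f)\le1,\ \max f-\min f\le R\}.
\]
The following duality is standard, compare \cite{CCE24}.

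\begin{theorem}\label{thm:dual}
There are $f_1,\dots,f_N\in\mathcal L_R$ with $\sum_i\lambda_if_i\le0$ on $X$ and
\[
\min_{\nu\in\PX}\sum_{i=1}^N\lambda_i\WR(\nu,\mu^i)=\sum_{i=1}^N\lambda_i\langle f_i,\mu^i\rangle .
\]
\end{theorem}
\begin{proof}
The set $\mathcal L_R$ is convex, and it is compact modulo constants.
By the Kantorovich--Rubinstein theorem and the minimax theorem \cite{S58}, the left-hand side is the maximum of $\sum_i\lambda_i\langle f_i,\mu^i\rangle-\max_X\sum_i\lambda_if_i$ over $f_i\in\mathcal L_R$.
Add a common constant to the maximizers so that the second term vanishes.
\end{proof}

\section{Sampling Rules for Median Approximation}\label{sec:rules}

\subsection{Motivation}

A \emph{sample} consists of independent random measures $\sigma^1,\dots,\sigma^k$, each equal to $\mu^i$ with probability $\lambda_i$.
We set
\[
V(\sigma^1,\dots,\sigma^k)\coloneqq\min_{\nu\in\PX}\frac1k\sum_{t=1}^k\W(\nu,\sigma^t),\qquad L_k\coloneqq\E[V(\sigma^1,\dots,\sigma^k)].
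\]
Inserting $\nu=\hat\nu$ gives $L_k\le\Psi(\hat\nu)$.
Since $V(\mu,\mu')=\W(\mu,\mu')/2$, the first nontrivial member of this family is the bound $L_2=\sum_{i<j}\lambda_i\lambda_j\W(\mu^i,\mu^j)$ from \cite{vL22}.

To bound $L_k$ from below, one would like to use the potentials of Theorem~\ref{thm:dual} for the sample.
This works if their sample mean is close to their weighted mean in the Lipschitz seminorm.
However, there will usually be many places in $X$ where the sample is not representative, and a union bound over all places is too expensive.
We therefore correct the potentials in those places.
A correction is harmful only if it meets mass that is being transported.
A given piece of mass lies in boundedly many relevant balls per scale, so we only need a union bound over the $O(\log n)$ scales.
At a single scale, the sample fails with probability exponentially small in $k$.
This is the source of the second logarithm.

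\subsection{Leave-One-Out Rules}

A \emph{rule} is a map $A\colon\mathcal M^{k-1}\to\PX$.
It may depend on $X$ and $\mathcal M$, but not on $N$, on $\lambda$, or on inputs outside the sample.
As in \cite{HLW94}, we describe good rules by a deterministic condition.

\begin{definition}
A rule $A$ is \emph{$\varepsilon$-accurate} if, for every tuple in $\mathcal M^k$, a uniformly random ordering $(\sigma^1,\dots,\sigma^k)$ of this tuple satisfies
\begin{equation}\label{eq:loo}
\E\big[\W(A(\sigma^1,\dots,\sigma^{k-1}),\sigma^k)\big]\le(1+\varepsilon)\,\E[V(\sigma^1,\dots,\sigma^k)].
\end{equation}
\end{definition}

By averaging, \eqref{eq:loo} then holds for a sample as well.
For $\tilde\nu\coloneqq A(\sigma^1,\dots,\sigma^{k-1})$, we obtain
\begin{equation}\label{eq:chain}
L_k\le\Psi(\hat\nu)\le\E[\Psi(\tilde\nu)]\le(1+\varepsilon)L_k .
\end{equation}
The conditions \eqref{eq:loo} are convex in $A$.
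By minimax duality, it will therefore suffice to find a rule when the joint law of the $\sigma^t$ is exchangeable and known.
This use of duality and martingales is familiar from online learning \cite{AABR09}.

All exchangeable sequences below take finitely many values.
For such a sequence, $L$ denotes the expectation of its value $V$, and $\nu^*$ denotes a minimizer in the definition of $V$, chosen independently of the order of the sequence.
By symmetry and the triangle inequality,
\begin{equation}\label{eq:basic}
\E[\W(\nu^*,\sigma^t)]=L,\qquad\E[\W(\sigma^s,\sigma^t)]\le2L\qquad\text{for all }s,t.
\end{equation}
In particular, passing to a subsequence does not increase $L$.

\section{Analysis}\label{sec:analysis}

\subsection{Correction of the Potentials}

Let $X$ be $\kappa$-doubling.
Fix $\varepsilon\in(0,1)$, radii $0<r_0\le R$, and a number $\eta=\eta(\kappa,\varepsilon)\in(0,1)$ to be chosen below.
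For $j\ge0$, let $Z_j$ be a maximal $2^jr_0$-separated subset of $X$.
A \emph{cell} is a pair $Q=(z_Q,j)$ with $z_Q\in Z_j$.
We set $r_Q\coloneqq2^jr_0$ and $B_Q\coloneqq B(z_Q,4r_Q)$.

For each cell $Q$, we partition $\mathcal L_R$ into at most $D=D(\kappa,\eta)$ \emph{types}, such that functions $f,f'$ of the same type satisfy
\begin{equation}\label{eq:type}
\big|(f-f(z_Q))-(f'-f'(z_Q))\big|\le\eta r_Q\quad\text{on }B_Q .
\end{equation}
To do so, round the values of $f-f(z_Q)$ on a maximal $\eta r_Q/3$-separated subset of $B_Q$ down to multiples of $\eta r_Q/3$.
If $\eta r_Q\ge2R$, then \eqref{eq:type} is automatic, and we use a single type.

Let $P$ be a finitely supported probability measure on $\mathcal L_R$ with mean $\bar f$, and let $f_1,\dots,f_k$ belong to its support.
A cell $Q$ is \emph{good} if
\[
\sum_{\text{types }T\text{ of }Q}\Big|\frac{\#\{t:f_t\in T\}}k-P(T)\Big|\le\varepsilon,
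\]
and \emph{bad} otherwise.
It is \emph{flagged} if there is a bad cell $Q'$ with $r_Q\le10r_{Q'}$ and $\varrho(z_Q,z_{Q'})\le25r_{Q'}$.
Bad and flagged cells occur only at the scales $j<K$, where
\begin{equation}\label{eq:K}
K\coloneqq\big\lceil\log_2\big(20R/(\eta r_0)\big)\big\rceil .
\end{equation}

The next lemma repairs the mean of the $f_t$ while almost preserving their Lipschitz constant.
Local averaging in $X$ would lose a factor depending on $\kappa$.
Instead, we average over functions of the same type, and we glue the results by a Whitney-type partition of unity, compare \cite{LN05}.

\begin{lemma}\label{lem:correct}
Let $\eta$ be sufficiently small in terms of $\kappa$ and $\varepsilon$.
For each cell $Q$, let $E_Q\subseteq[k]$ be a set of at most $\varepsilon k$ indices.
Then there are functions $g_1,\dots,g_k$ on $X$ with
\begin{equation}\label{eq:lip}
\Lip(g_t)\le1+\varepsilon,\qquad\Lip\Big(\frac1k\sum_{t=1}^kg_t-\bar f\Big)\le4\varepsilon,
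\end{equation}
and, for all $x\in X$ and $t\in[k]$,
\begin{equation}\label{eq:change}
|g_t(x)-f_t(x)|\le r_0+\sum_{Q\text{ flagged},\ t\notin E_Q}r_Q\,\one[x\in B_Q].
\end{equation}
\end{lemma}
\begin{proof}
Define the $1$-Lipschitz function
\[
h(x)\coloneqq\max\Big\{r_0,\ \max_{Q\text{ bad}}\big(5r_Q-\varrho(x,z_Q)\big)\Big\}.
\]
By this definition,
\begin{equation}\label{eq:good}
\varrho(x,z_Q)\le2r_Q\ \text{ and }\ r_Q>h(x)/3\quad\Longrightarrow\quad Q\text{ is good}.
\end{equation}
Set
\[
\theta_Q(x)\coloneqq\Big(2-\frac{\varrho(x,z_Q)}{r_Q}\Big)_+\Big(1-\Big|\log_2\frac{h(x)}{r_Q}\Big|\Big)_+,\qquad\chi_Q\coloneqq\frac{\theta_Q}{\sum_{Q'}\theta_{Q'}} .
\]
The second factor of $\theta_Q$ sums to one over the scales, and at each scale the first factor is at least one for some cell.
Hence $\sum_Q\theta_Q\ge1$.
Moreover, $\Lip(\theta_Q)\le7/r_Q$.
We call $Q$ \emph{active} at $x$ if $\theta_Q(x)>0$.
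At most $c_\kappa$ cells are active at $x$.
They satisfy $h(x)/2<r_Q<2h(x)$, and they are good by \eqref{eq:good}.

\emph{Gluing.}
Suppose that $u$ is a function on $X$, and that for each good cell $Q$ we have an $a$-Lipschitz function $u^Q$ with $|u^Q-u|\le\eta r_Q$ on $B_Q$.
We claim that $v\coloneqq\sum_Q\chi_Qu^Q$ satisfies
\begin{equation}\label{eq:glue}
\Lip(v)\le a+c_\kappa\eta .
\end{equation}
Take $x,y\in X$ with $h(x)\ge h(y)$ and put $s\coloneqq\varrho(x,y)$.

First let $s\le h(x)/2$.
Every cell that is active at $x$ or at $y$ satisfies $h(x)/4<r_Q<2h(x)$ and $x,y\in B_Q$.
Thus
\[
\sum_Q|\chi_Q(x)-\chi_Q(y)|\le2\sum_Q|\theta_Q(x)-\theta_Q(y)|\le c_\kappa\frac s{h(x)} .
\]
The bound $|v(x)-v(y)|\le(a+c_\kappa\eta)s$ now follows from
\[
v(x)-v(y)=\sum_Q\chi_Q(x)\big(u^Q(x)-u^Q(y)\big)+\sum_Q\big(\chi_Q(x)-\chi_Q(y)\big)\big(u^Q(y)-u(y)\big).
\]
Now let $s>h(x)/2$.
Then $|v-u|\le4\eta s$ at both points.
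Since $2s>r_0$, there is a cell $Q$ with $2s\le r_Q<4s$ and $\varrho(x,z_Q)\le r_Q$.
It is good by \eqref{eq:good}, and $x,y\in B_Q$.
Comparison with $u^Q$ gives $|u(x)-u(y)|\le(a+8\eta)s$.
This proves \eqref{eq:glue}.
We choose $\eta$ such that $c_\kappa\eta\le\varepsilon$ there.

\emph{Local corrections.}
For a type $T$ of $Q$ with $P(T)>0$, let $F_T$ be the mean of $f-f(z_Q)$ under $P(\cdot\mid T)$.
Set
\[
f_t^Q\coloneqq\begin{cases}f_t,&t\in E_Q,\\ f_t(z_Q)+F_T,&t\notin E_Q,\ f_t\in T.\end{cases}
\]
These functions are $1$-Lipschitz, and $|f_t^Q-f_t|\le\eta r_Q$ on $B_Q$ by \eqref{eq:type}.
If $E_Q$ is empty, then up to an additive constant,
\[
\frac1k\sum_tf_t^Q-\bar f=\sum_T\Big(\frac{\#\{t:f_t\in T\}}k-P(T)\Big)F_T .
\]
For good $Q$, this function is $\varepsilon$-Lipschitz.
A nonempty $E_Q$ increases the Lipschitz constant by at most $2\varepsilon$.
Define $g_t\coloneqq\sum_Q\chi_Qf_t^Q$.
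Applying \eqref{eq:glue} to $u=f_t$ with $a=1$, and to $u=\frac1k\sum_tf_t-\bar f$ with $a=3\varepsilon$, yields \eqref{eq:lip}.

Finally, $|g_t(x)-f_t(x)|$ is at most the largest $r_Q$ among the cells active at $x$ with $t\notin E_Q$, and it is zero if there is no such cell.
If $h(x)=r_0$, all active cells have $r_Q=r_0$.
Otherwise, $h(x)=5r_{Q'}-\varrho(x,z_{Q'})$ for a bad cell $Q'$.
Then each active cell has $r_Q\le10r_{Q'}$ and $\varrho(z_Q,z_{Q'})\le2r_Q+5r_{Q'}\le25r_{Q'}$, so it is flagged.
This gives \eqref{eq:change}.
\end{proof}

\subsection{Upper Bound}

We first treat the truncated distance.
In an exchangeable sequence, late inputs may place their mass exactly where earlier potentials were not representative.
For this reason, we use the first half of the sequence as a control group.
The sets $E_Q$ protect the few later inputs that transport unusually much mass near $Q$.

\begin{proposition}\label{prop:bayes}
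There is a constant $C_1(\kappa,\varepsilon)$ with the following property.
Let $k\ge C_1+8\varepsilon^{-2}\log K$ with $K$ from \eqref{eq:K}, and let $\sigma^0,\dots,\sigma^{2k}$ be exchangeable.
Then there is a function $\nu$ of $\sigma^0,\dots,\sigma^{2k-1}$ such that
\[
\E[\WR(\nu,\sigma^{2k})]\le(1+6\varepsilon)L+2r_0 .
\]
If all $\sigma^t$ are supported in one $r_0/\varepsilon$-separated set, then the term $2r_0$ can be replaced by $4\varepsilon L$.
\end{proposition}
\begin{proof}
Let $\mathcal F_t$ be generated by $\sigma^0,\dots,\sigma^t$, and set $I\coloneqq\{k+1,\dots,2k\}$.
For $t\in I$, apply Theorem~\ref{thm:dual} to the conditional law of $\sigma^t$ given $\mathcal F_{t-1}$.
We obtain an $\mathcal F_{t-1}$-measurable minimizer $\nu^t$ and an $\mathcal F_t$-measurable $f_t\in\mathcal L_R$ with
\[
\E[f_t\mid\mathcal F_{t-1}]\le0,\qquad\E\langle f_t,\sigma^t\rangle=\E[\WR(\nu^t,\sigma^t)]=\E[\WR(\nu^t,\sigma^{2k})].
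\]
The last equality holds by exchangeability.
It thus suffices to bound $\frac1k\sum_{t\in I}\E\langle f_t,\sigma^t\rangle$.

Let $P$ be the average over $t\in I$ of the conditional laws of $f_t$ given $\mathcal F_{t-1}$.
Its mean satisfies $\bar f\le0$.
We define good, bad and flagged cells with respect to $P$ and $(f_t)_{t\in I}$.
If $Q$ is bad, then for one of the at most $2^D$ unions $S$ of its types,
\[
\sum_{t\in I}\big(\one[f_t\in S]-\Pr(f_t\in S\mid\mathcal F_{t-1})\big)>\frac{\varepsilon k}2 .
\]
By the Azuma--Hoeffding inequality, $\Pr(Q\text{ bad}\mid\mathcal F_k)\le2^De^{-\varepsilon^2k/2}$.
A given cell can be flagged by at most $c_\kappa$ cells per scale, so
\begin{equation}\label{eq:flag}
\Pr(Q\text{ flagged}\mid\mathcal F_k)\le p\coloneqq c_\kappa K2^De^{-\varepsilon^2k/2}.
\end{equation}

For $t\in[2k]$, let $\pi^t\in\Pi(\sigma^0,\sigma^t)$ be an optimal plan for $\W$, chosen as a fixed function of the pair $(\sigma^0,\sigma^t)$.
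For cells at the scales $j<K$, put
\[
w_t(Q)\coloneqq\int\min\{\varrho(x,y),r_Q\}\,\one[x\in B_Q\text{ or }y\in B_Q]\,\mathrm d\pi^t(x,y).
\]
Every point lies in at most $c_\kappa$ balls $B_Q$ per scale.
Hence \eqref{eq:basic} gives
\begin{equation}\label{eq:total}
\sum_Q\E[w_t(Q)]\le c_\kappa KL .
\end{equation}
Let $E_Q$ consist of $\lfloor\varepsilon k\rfloor$ indices $t\in I$ with the largest values $w_t(Q)$, and let $E_Q$ be empty at the scales $j\ge K$.
Set
\[
w^*(Q)\coloneqq\max_{t\in I\setminus E_Q}w_t(Q),\qquad w^\circ(Q)\coloneqq\max_{t\in[k]}w_t(Q),\qquad w^\Sigma(Q)\coloneqq\sum_{t\in[2k]}w_t(Q).
\]
If $w^*(Q)>w^\circ(Q)$, then the $\lfloor\varepsilon k\rfloor+1$ largest of the $2k$ exchangeable values $w_t(Q)$ all have their index in $I$.
Given the multiset of these values, this has probability at most $2^{-\varepsilon k}$.
Since $w^\circ(Q)$ is $\mathcal F_k$-measurable, \eqref{eq:flag} yields
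\begin{equation}\label{eq:rare}
\E\big[w^*(Q)\one[Q\text{ flagged}]\big]\le p\,\E[w^\circ(Q)]+2^{-\varepsilon k}\,\E[w^\Sigma(Q)]\le(p+2^{-\varepsilon k})\,\E[w^\Sigma(Q)].
\end{equation}

Take $(g_t)_{t\in I}$ from Lemma~\ref{lem:correct}.
With all sums over $t\in I$, we have the identity
\begin{align*}
\frac1k\sum_t\langle f_t,\sigma^t\rangle
={}&\frac1k\sum_t\langle g_t,\sigma^t-\nu^*\rangle+\Big\langle\frac1k\sum_tg_t-\bar f,\nu^*-\sigma^0\Big\rangle+\langle\bar f,\nu^*\rangle\\
&+\Big\langle\frac1k\sum_tf_t-\bar f,\sigma^0\Big\rangle+\frac1k\sum_t\langle f_t-g_t,\sigma^t-\sigma^0\rangle .
\end{align*}
By \eqref{eq:lip} and \eqref{eq:basic}, the first two terms have expectations at most $(1+\varepsilon)L$ and $4\varepsilon L$.
The third term is nonpositive.
The fourth is an average of martingale differences and has mean zero.
For the last term, note that $u_t\coloneqq f_t-g_t$ is $3$-Lipschitz.
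Together with \eqref{eq:change}, this gives
\[
|u_t(x)-u_t(y)|\le2r_0\one[x\ne y]+3\sum_{Q\text{ flagged},\ t\notin E_Q}\min\{\varrho(x,y),r_Q\}\one[x\in B_Q\text{ or }y\in B_Q].
\]
We integrate against $\pi^t$ and use \eqref{eq:rare} and \eqref{eq:total}.
The expectation of the last term is then at most
\[
2r_0+c_\kappa kK\big(K2^De^{-\varepsilon^2k/2}+2^{-\varepsilon k}\big)L\le2r_0+c_\kappa k2^De^{-\varepsilon^2k/4}L,
\]
because $K^2\le e^{\varepsilon^2k/4}$.
For sufficiently large $C_1$, this is at most $2r_0+\varepsilon L$.
In the separated case, $2r_0\one[x\ne y]\le2\varepsilon\varrho(x,y)$ holds $\pi^t$-almost everywhere, and the expected integral of the latter is at most $4\varepsilon L$.
\end{proof}

For images, this is all we need.
Point clouds may involve arbitrarily many scales, and the following lemma removes the large ones.
We say that $\mu$ is \emph{$s$-close} to $\tau$ if some plan in $\Pi(\tau,\mu)$ moves no mass farther than $s$.

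\begin{lemma}\label{lem:truncate}
Let $\tau$ have at most $n$ atoms, and let $s_0>0$, $m\coloneqq\lceil1/\varepsilon\rceil$ and $R\coloneqq s_0(2n/\varepsilon)^m$.
For every $\nu\in\PX$ there is $\nu'\in\PX$ such that
\[
\W(\nu',\mu)\le\WR(\nu,\mu)+3\varepsilon\WR(\nu,\tau)
\]
holds for all $\mu$ that are $s_0$-close to $\tau$.
\end{lemma}
\begin{proof}
For $0\le i<m$, set $s_i\coloneqq s_0(2n/\varepsilon)^i$ and $R_i\coloneqq2ns_i\le R$.
Let $\pi\in\Pi(\tau,\nu)$ be optimal for $\WR$.
Define $\nu_i$ by carrying out only those moves of $\pi$ that have length at most $s_i$, and leaving the other mass in place.
Both $\nu_i$ and $\mu$ are then $s_i$-close to $\tau$.

We claim that $\W(\nu_i,\mu)=\W_{\wedge R_i}(\nu_i,\mu)$.
Given a $1$-Lipschitz function $f$, let $\phi\colon\RR\to\RR$ have slope one on the union of the intervals $[f(x)-s_i,f(x)+s_i]$ over the atoms $x$ of $\tau$, and slope zero elsewhere.
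Then $\phi\circ f\in\mathcal L_{R_i}$.
It has the same increments as $f$ between each atom $x$ and each point of $B(x,s_i)$.
Hence it has the same integrals against $\nu_i-\tau$ and $\mu-\tau$, which proves the claim.
Consequently,
\[
\W(\nu_i,\mu)\le\WR(\nu,\mu)+\int\min\{\varrho,R_i\}\one[\varrho>s_i]\,\mathrm d\pi .
\]
The sum of the integrands over $i$ is at most $3\min\{\varrho,R\}$.
Indeed, the last nonzero term is at most $\min\{\varrho,R\}$, and the earlier ones are bounded by the geometric sequence $s_{i+1}\le\min\{\varrho,R\}$.
Take $\nu'\coloneqq\nu_i$ for the index $i$ with the smallest integral.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and constants $C_0(\kappa,\varepsilon)$ such that the following holds.
Let $X$ be compact and $\kappa$-doubling, let $\varepsilon\in(0,1)$, and let $\mathcal M$ be a class of point clouds or images with parameter $n$.
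If
\[
k\ge C_0(\kappa,\varepsilon)+C\varepsilon^{-2}\log\log n,
\]
then there is an $\varepsilon$-accurate rule $A\colon\mathcal M^{k-1}\to\PX$.
In particular, for all $N$, all weights $\lambda$ and all inputs in $\mathcal M$, its output $\tilde\nu$ on a sample satisfies
\[
L_k\le\Psi(\hat\nu)\le\E[\Psi(\tilde\nu)]\le(1+\varepsilon)L_k .
\]
\end{theorem}
\begin{proof}
We first show that \eqref{eq:loo} can be satisfied for each fixed exchangeable law.
It suffices to obtain a factor $1+O(\varepsilon)$ with an absolute implied constant, and then to rescale $\varepsilon$.
By the remark after \eqref{eq:basic}, surplus members of the sequence may be ignored.
Below, $b$ is an integer with $b\ge C_2(\kappa,\varepsilon)+16\varepsilon^{-2}\log\log n$, where $C_2$ is sufficiently large.

\emph{Images.}
Apply Proposition~\ref{prop:bayes} to a sequence of length $2b+1$, with $R=\diam X$ and $r_0=\varepsilon R/n$.
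Then $\WR=\W$ and $K=O_{\kappa,\varepsilon}(\log n)$, and we obtain the factor $1+10\varepsilon$.

\emph{Point clouds.}
Write a sequence of length $3b+2$ as $\tau,\tau^1,\dots,\tau^b,\sigma^0,\dots,\sigma^{2b}$, and let $L$ and $\nu^*$ refer to the whole sequence.
Put
\[
r\coloneqq\max_{s\in[b]}\W(\tau,\tau^s),\qquad\bar\sigma^t\coloneqq\begin{cases}\sigma^t,&\W(\tau,\sigma^t)\le r,\\ \tau,&\text{otherwise}.\end{cases}
\]
An optimal plan between two clouds can be chosen as a matching, so each $\bar\sigma^t$ is $nr$-close to $\tau$.
Given $\tau,\tau^1,\dots,\tau^b$, the $\bar\sigma^t$ are exchangeable.
If $r=0$, set $\nu=\nu'=\tau$.
Otherwise, apply Proposition~\ref{prop:bayes} to this conditional law, with $r_0=\varepsilon r/b$ and with $R$ from Lemma~\ref{lem:truncate} for $s_0=nr$.
This is allowed, since $K=O_{\kappa,\varepsilon}(\log(nb))$.
Let $\nu$ be the resulting measure, and let $\nu'$ be given by Lemma~\ref{lem:truncate}.

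Write $\sigma\coloneqq\sigma^{2b}$ and $\bar\sigma\coloneqq\bar\sigma^{2b}$.
By \eqref{eq:basic}, we have $\E[r_0]\le2\varepsilon L$ and $\E[\W(\tau,\bar\sigma)]\le2L$.
By symmetry, $\E[V(\bar\sigma^0,\dots,\bar\sigma^{2b})]\le\E[\W(\nu^*,\bar\sigma)]$.
Using $\WR(\nu,\tau)\le\WR(\nu,\bar\sigma)+\W(\bar\sigma,\tau)$, we get
\[
\E[\W(\nu',\bar\sigma)]\le(1+3\varepsilon)\big((1+6\varepsilon)\E[\W(\nu^*,\bar\sigma)]+4\varepsilon L\big)+6\varepsilon L .
\]
Given $\tau$ and the multiset of all members, the event $\W(\tau,\sigma)>r$ has probability at most $1/(b+1)$.
On this event, the triangle inequality gives $\W(\nu^*,\bar\sigma)+\W(\bar\sigma,\sigma)\le\W(\nu^*,\sigma)+2\W(\nu^*,\tau)$.
Therefore
\[
\E[\W(\nu^*,\bar\sigma)+\W(\bar\sigma,\sigma)]\le L+\frac{2L}{b+1}\le(1+\varepsilon)L .
\]
The last two displays imply $\E[\W(\nu',\sigma)]\le(1+O(\varepsilon))L$.

\emph{One rule for all laws.}
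The set of rules is a product of copies of $\PX$, so it is convex and compact.
For each tuple in $\mathcal M^k$, the difference of the two sides of \eqref{eq:loo} is a continuous convex function of $A$.
A convex combination of finitely many such functions is the corresponding difference for an exchangeable law with finitely many values.
By the above, it is nonpositive for some $A$.
By the minimax theorem \cite{S58}, any finitely many of the conditions \eqref{eq:loo} therefore have a common solution.
By compactness, so do all of them.
The last assertion is \eqref{eq:chain}.
\end{proof}

\subsection{Sharpness}

To prove a matching lower bound, we simulate an arbitrary finite metric space $Y$.
Each point of $Y$ becomes a long strand.
The strands are slowly rearranged, so that every pair is at its correct distance at some time.
Walking along the strands to that time is far more expensive than the step between them.
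However, if the construction is repeated inside the strands at $J$ scales, the walks of different scales cancel like independent random variables.
They then cost order $\sqrt J$, whereas the steps between the strands cost order $J$.
The recursive geometry is in the spirit of Laakso spaces \cite{L00}.
For $p>1$, Andoni, Naor and Neiman \cite{ANN18} obtain cheap wires in Wasserstein-$p$ spaces from chains of atoms, but such chains save nothing for $p=1$.

\begin{proposition}\label{prop:simulate}
There is an absolute constant $\kappa_0$ with the following property.
Let $(Y,\varrho_Y)$ have $M\ge2$ points with mutual distances in $[1,\Delta]$, where $\Delta\in\mathbb N$.
Let $H\coloneqq M\Delta$, $\gamma\in(0,1)$ and $\log n\ge(2H/\gamma)^{10}$.
Then there are a finite $\kappa_0$-doubling space $X$ whose points have mutual distances at least $\diam(X)/n$, clouds $(\mu^y)_{y\in Y}$ of $n$ points in $X$, and a number $U>0$ such that:
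\begin{enumerate}[(i)]
\item $\W(\mu^y,\mu^{y'})\le(1+\gamma)U\varrho_Y(y,y')$ for all $y,y'\in Y$.
\item There is a linear map $f\mapsto F_f$ from functions on $Y$ to functions on $X$ with $\Lip(F_f)\le(1+\gamma)\Lip(f)$ and $\langle F_f,\mu^y\rangle=Uf(y)$ for all $y\in Y$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The space.}
Number the pairs $\{y,y'\}\subseteq Y$ by $l=0,\dots,\binom M2-1$.
For the $l$-th pair, place $y$ and $y'$ on the real line at $0$ and $\varrho_Y(y,y')$, and the other points of $Y$ at $2\Delta,3\Delta,\dots,(M-1)\Delta$.
Call the induced metric on $Y$ $m_{lH}$.
Extend this to a family $(m_s)_{s\in\RR}$ with period $T\coloneqq H\binom M2\le H^3$ by linear interpolation.
Then $\varrho_Y\le m_s\le H$, each distance is $1$-Lipschitz in $s$, and $(Y,m_s)$ is isometric to a subset of $(\RR^2,\Vert\cdot\Vert_1)$.

Set $\Lambda\coloneqq\lceil4H/\gamma\rceil$ and $J\coloneqq\lceil2H^7/\gamma^2\rceil$.
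On the set $Y^J$ of \emph{strands} $a=(a_0,\dots,a_{J-1})$, define the metrics
\[
D_t(a,b)\coloneqq\max_{0\le j<J}\Lambda^jm_{t/\Lambda^j}(a_j,b_j).
\]
Each distance $D_t(a,b)$ is again $1$-Lipschitz in $t$.
Let $X\coloneqq\{0,1,\dots,T\Lambda^{J-1}\}\times Y^J$.
We join $(t,a)$ to $(t+1,a)$ by an edge of length one, and to $(t,b)$ by an edge of length $D_t(a,b)$.
Let $\varrho$ be the shortest-path metric.
For fixed $a$, the function $(s,c)\mapsto D_s(a,c)$ is $1$-Lipschitz along all edges.
Hence
\begin{equation}\label{eq:metric}
\varrho\big((t,a),(t',b)\big)\ge\max\{|t-t'|,D_{t'}(a,b)\}.
\end{equation}

\emph{Doubling.}
A $D_s$-ball of radius $r$ can be split into $O(1)$ sets of diameter at most $r/16$.
Indeed, coordinates with $\Lambda^j>r$ are constant on the ball, and coordinates with $H\Lambda^j\le r/16$ can be ignored.
Since $\Lambda^2\ge16H$, at most two coordinates remain, and each ranges in a subset of a planar ball of radius $r$.

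Now consider a $\varrho$-ball of radius $r$ around $(t,a)$.
Split its times into at most $17$ intervals of length at most $r/8$, and choose one of these times $s$ in each interval.
By \eqref{eq:metric}, the strands that occur in the interval of $s$ lie in a $D_s$-ball of radius $2r$.
Split this ball as above.
Passing through time $s$ shows that the resulting $O(1)$ subsets of $X$ have diameter at most $3r/8$.
Thus $X$ is $\kappa_0$-doubling for an absolute constant $\kappa_0$.

\emph{The measures.}
Let $u_{j,y}$ be the uniform probability measure on $\{a\in Y^J:a_j=y\}$, and set
\[
\xi^y\coloneqq\sum_{j=0}^{J-1}\ \sum_{i=0}^{\Lambda^{J-1-j}-1}\delta(iT\Lambda^j)\otimes u_{j,y},\qquad U_0\coloneqq J\Lambda^{J-1}.
\]
Let $\{y,y'\}$ be the $l$-th pair.
We construct a flow from $\xi^y$ to $\xi^{y'}$.
The summand with index $(j,i)$ moves forward along its strands for the time $lH\Lambda^j$, changes $a_j$ from $y$ to $y'$, and moves back.
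The change costs $\Lambda^j\varrho_Y(y,y')$, so all changes together cost $U_0\varrho_Y(y,y')$.
The net flow from $(t,a)$ to $(t+1,a)$ equals
\[
M^{1-J}\sum_{j\in I_t}\big(\one[a_j=y]-\one[a_j=y']\big),
\]
where the set $I_t$ of scales does not depend on $a$.
For uniformly random $a$, the summands are independent with mean zero and variance $2/M$.
By the Cauchy--Schwarz inequality, the absolute values of these net flows sum over $a$ to at most $\sqrt{2MJ}$.
The total cost along the strands is therefore at most $T\Lambda^{J-1}\sqrt{2MJ}\le\gamma U_0$.
The cost of a flow bounds the Wasserstein distance from above, so
\[
\W(\xi^y,\xi^{y'})\le(1+\gamma)U_0\varrho_Y(y,y').
\]

\emph{The potentials.}
For $f\colon Y\to\RR$ with uniform average $f_Y$, put $G_f(t,a)\coloneqq\sum_j\Lambda^j(f(a_j)-f_Y)$.
This function is constant along strands.
If $j$ is the largest index with $a_j\ne b_j$, then
\[
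|G_f(t,a)-G_f(t,b)|\le\Lip(f)\Lambda^j\Big(\varrho_Y(a_j,b_j)+\frac\Delta{\Lambda-1}\Big)\le(1+\gamma)\Lip(f)D_t(a,b).
\]
Under $u_{j,y}$, all terms of $G_f$ except the $j$-th have mean zero.
Hence $\langle G_f,\xi^y\rangle=U_0(f(y)-f_Y)$.

\emph{Normalization.}
Each $\xi^y$ consists of the same number $n_0\le2(\Lambda M)^J$ of points of mass $M^{1-J}$.
All nonzero distances in $X$ lie between $1$ and $(T+H)\Lambda^{J-1}$.
By the assumption on $n$, both $n_0$ and $\diam X$ are at most $n$.
Add to every $\xi^y$ the same $n-n_0$ points of mass $M^{1-J}$, and normalize to obtain $\mu^y$.
Then (i) holds with $U\coloneqq U_0M^{J-1}/n$.
For (ii), add to $G_f$ the appropriate constant, which depends linearly on $f$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$, and for every $\varepsilon\in(0,1/8)$ there is $c_\varepsilon>0$, such that the following holds for all sufficiently large $n$.
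Each of the statements below is true for some finite $\kappa_0$-doubling space and for inputs that are both point clouds and images with parameter $n$.
\begin{enumerate}[(i)]
\item For every rule using $k\le c\varepsilon^{-2}\log\log n$ samples, some instance has $\E[\Psi(\tilde\nu)]>(1+\varepsilon)\Psi(\hat\nu)$.
\item For every rule using $k\le c_\varepsilon\log\log n$ samples, some instance has $\E[\Psi(\tilde\nu)]>(2-\varepsilon)\Psi(\hat\nu)$.
\item Some instance has $\Psi(\hat\nu)>(2-\varepsilon)L_k$ for all $k\le c_\varepsilon\log\log n$.
\end{enumerate}
The rules may be randomized.
\end{theorem}
\begin{proof}
We will choose an integer $q\ge2$ and numbers $\beta\in[0,1]$ and $\gamma\in(0,1)$ depending only on $\varepsilon$.
Set $\ell\coloneqq\lfloor\log\log n/(20\log q)\rfloor$.
Let $Y$ consist of \emph{leaves} $(i,v)\in[\ell]\times[q]$ and \emph{centers} $x\in[q]^\ell$.
The distance between $(i,v)$ and $x$ is $1$ if $x_i=v$, and all other nonzero distances are $2$.
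Since $\#Y\le2q^\ell$, Proposition~\ref{prop:simulate} applies for large $n$.

The inputs are the measures $\mu^u$ of the leaves $u$.
For a center $x$, we give them the weights
\[
\lambda^x_{(i,v)}\coloneqq\frac1\ell\Big(\beta\one[v=x_i]+\frac{1-\beta}q\Big).
\]
Using $\mu^x$ as a candidate for the median, we find
\begin{equation}\label{eq:opt}
\Psi(\hat\nu)\le(1+\gamma)U\Big(2-\frac1q-\beta\Big(1-\frac1q\Big)\Big).
\end{equation}

Draw $x$ uniformly at random, and then draw $k$ leaves from $\lambda^x$.
Let $p_i$ be the conditional law of $x_i$ given these leaves, and let $\bar\lambda$ be the conditional mean of $\lambda^x$.
Put
\[
\omega\coloneqq\frac2\ell+\frac\beta\ell\sum_{i=1}^\ell\max_v\Big|p_i(v)-\frac1q\Big| .
\]
The $\chi^2$-divergence of $\lambda^x$ from the uniform distribution is $(q-1)\beta^2$.
Hence the mutual information between $x$ and the sample is at most $kq\beta^2$.
As the $x_i$ are independent, this also bounds the sum of their individual mutual informations with the sample.
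The inequalities of Pinsker and Jensen give
\[
\E[\omega]\le\frac2\ell+\beta^2\sqrt{\frac{qk}\ell}.
\]

For a leaf $u$, define $f_u\colon Y\to\RR$ to be $2$ at $u$, $1/q$ at the other leaves, $1$ at the centers at distance one from $u$, and $0$ at the other centers.
This function is $1$-Lipschitz.
Its mean $\bar f\coloneqq\sum_u\bar\lambda_uf_u$ satisfies $|\bar f-1/q|\le\omega$ on $Y$.
At leaves this follows from $\bar\lambda_u\le1/\ell$, and at a center $x'$ it follows from $\bar f(x')=\sum_i\bar\lambda_{(i,x'_i)}$.
Thus the functions $f_u-\bar f$ are $(1+2\omega)$-Lipschitz, and their $\bar\lambda$-mean vanishes.
By Proposition~\ref{prop:simulate}(ii), every $\nu\in\PX$ satisfies
\begin{equation}\label{eq:any}
\sum_u\bar\lambda_u\W(\nu,\mu^u)\ge\frac{\sum_u\bar\lambda_u\langle F_{f_u-\bar f},\mu^u-\nu\rangle}{(1+\gamma)(1+2\omega)}\ge\frac{U(2-1/q-\omega)}{(1+\gamma)(1+2\omega)}\ge\frac U{1+\gamma}\Big(2-\frac1q-5\omega\Big).
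\end{equation}
For $\nu=\tilde\nu$, the left-hand side is the conditional expectation of $\Psi(\tilde\nu)$ given the sample and the randomness of the rule.
Hence there is a center $x$ for which
\begin{equation}\label{eq:rule}
\E[\Psi(\tilde\nu)]\ge\frac U{1+\gamma}\Big(2-\frac1q-\frac{10}\ell-5\beta^2\sqrt{\frac{qk}\ell}\Big).
\end{equation}
\begin{enumerate}[(i)]
\item Take $q=2$ and $\beta=8\varepsilon$.
The last factor in \eqref{eq:opt} is $3/2-4\varepsilon$.
For small $c$ and large $n$, the last factor in \eqref{eq:rule} is at least $3/2-\varepsilon$.
Their ratio exceeds $1+2\varepsilon$, and the claim follows for small $\gamma$.
\item Take $q=\lceil4/\varepsilon\rceil$ and $\beta=1$.
The last factor in \eqref{eq:opt} is $1$.
For small $c_\varepsilon$ and large $n$, the last factor in \eqref{eq:rule} is at least $2-\varepsilon/2$.
Again choose $\gamma$ small.
\item Take $q=\lceil4/\varepsilon\rceil$ and $\beta=0$.
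The weights are uniform, and \eqref{eq:any} gives $\Psi(\hat\nu)\ge U(2-1/q-10/\ell)/(1+\gamma)$.
Given a sample, choose a center that agrees with the first sampled leaf in each coordinate $i$.
The expected fraction of the sampled leaves at distance $2$ from it is at most $k/\ell$.
Hence $L_k\le(1+\gamma)U(1+k/\ell)$, and the claim follows for small $c_\varepsilon$ and $\gamma$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:universal}
Taking $f=\varrho_Y(y,\cdot)$ in Proposition~\ref{prop:simulate}(ii) shows that $y\mapsto\mu^y$ has distortion at most $(1+\gamma)^2$.
Thus every finite metric space embeds almost isometrically into the Wasserstein-$1$ space over a $\kappa_0$-doubling space.
In particular, a proof that the Wasserstein-$1$ space over $\RR^d$ is not universal for any $d$ would have to use more than the doubling property.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

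We determined how many random inputs are needed to pass from the factor $2$ in \cite{vL22} to the factor $1+\varepsilon$ for Wasserstein medians.
Over doubling spaces, the answer has order $\varepsilon^{-2}\log\log n$ as $n\to\infty$, and the upper bound applies to point clouds and images in every fixed dimension.

Several questions remain.
The certificate $L_k$ is explicit, since it is an average of optimal values of subproblems with $k$ inputs.
The rule in Theorem~\ref{thm:upper}, on the other hand, comes from a minimax argument, and we make no claim about its running time.
Our constant $C_0(\kappa,\varepsilon)$ grows exponentially in a power of $1/\varepsilon$.
The correction of the potentials uses Kantorovich--Rubinstein duality and does not cover $p>1$.
Finally, we do not know whether a number of inputs independent of $n$ suffices in $\RR^d$.
By Remark~\ref{rem:universal}, carrying out our lower bound construction in a fixed Euclidean space would show that its Wasserstein-$1$ space is universal.

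\begin{thebibliography}{99}

\bibitem{AABR09}
J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin.
A stochastic view of optimal regret through minimax duality.
In \emph{Conference on Learning Theory}, 2009.

\bibitem{ABS10}
M.~R. Ackermann, J.~Bl\"omer, and C.~Sohler.
Clustering for metric and nonmetric distance measures.
\emph{ACM Trans. Algorithms}, 6(4), 2010.

\bibitem{ARSY25}
P.~K. Agarwal, S.~Raghvendra, P.~Shirzadian, and K.~Yao.
Efficient approximation algorithm for computing Wasserstein barycenter under Euclidean metric.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2025.

\bibitem{AC11}
M.~Agueh and G.~Carlier.
Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{AB22}
J.~M. Altschuler and E.~Boix-Adser\`a.
Wasserstein barycenters are NP-hard to compute.
\emph{SIAM J. Math. Data Sci.}, 4(1):179--203, 2022.

\bibitem{ANN18}
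A.~Andoni, A.~Naor, and O.~Neiman.
Snowflake universality of Wasserstein spaces.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51(3):657--700, 2018. Section numbers refer to arXiv:1509.08677.

\bibitem{B86}
J.~Bourgain.
The metrical interpretation of superreflexivity in Banach spaces.
\emph{Israel J. Math.}, 56(2):222--230, 1986.

\bibitem{BCJ22}
V.~Braverman, V.~Cohen-Addad, S.~H.-C. Jiang, R.~Krauthgamer, C.~Schwiegelshohn, M.~B. Toftrup, and X.~Wu.
The power of uniform sampling for coresets.
arXiv:2209.01901, 2022.

\bibitem{CCE24}
G.~Carlier, E.~Chenchene, and K.~Eichinger.
Wasserstein medians: robustness, PDE characterization, and numerics.
\emph{SIAM J. Math. Anal.}, 56(5), 2024.

\bibitem{D20}
D.~Dvinskikh.
Stochastic approximation versus sample average approximation for population Wasserstein barycenters.
arXiv:2001.07697, 2020.

\bibitem{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
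Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Inform. and Comput.}, 115(2):248--292, 1994.

\bibitem{ISZ21}
Z.~Izzo, S.~Silwal, and S.~Zhou.
Dimensionality reduction for Wasserstein barycenter.
arXiv:2110.08991, 2021.

\bibitem{L00}
T.~J. Laakso.
Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincar\'e inequality.
\emph{Geom. Funct. Anal.}, 10(1):111--123, 2000.

\bibitem{LN05}
J.~R. Lee and A.~Naor.
Extending Lipschitz functions via random metric partitions.
\emph{Invent. Math.}, 160(1):59--95, 2005.

\bibitem{vL22}
J.~von Lindheim.
Simple approximative algorithms for free-support Wasserstein barycenters.
arXiv:2203.05267, 2022.

\bibitem{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM J. Optim.}, 19(4):1574--1609, 2009.

\bibitem{S58}
M.~Sion.
On general minimax theorems.
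\emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{WX25}
J.~Wang and W.~Xie.
Closing the gap: efficient algorithms for discrete Wasserstein barycenters.
arXiv:2511.04607, 2025.

\end{thebibliography}

\end{document}
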